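# A Tight Tradeoff Between Rounds and Conductance in Spectral Cut Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a given cut is $\varepsilon$-correlated with an unknown cut of conductance at most $\gamma$. Mahoney, Orecchia and Vishnoi showed that one electrical flow then yields a cut of conductance $O(\sqrt{\gamma/\varepsilon})$, and they proposed using their spectral algorithm as a subroutine.

We determine how much repeated spectral computation can achieve. In our model, each round may apply every function of the input graph's Laplacian, followed by arbitrary post-processing, but vertices can be told apart only by the values computed at them. The best worst-case conductance after $r$ rounds is
$$\Theta\left(\min\left\{1,\ \frac{\gamma}{\varepsilon}+\frac1r\sqrt{\frac{\gamma(1-\varepsilon)}{\varepsilon}}\right\}\right).$$
Thus, at correlation $1/2$, matching the flow-based guarantee of Andersen and Lang takes $\Theta(\gamma^{-1/2})$ rounds. The lower bound comes from a graph in which all spectral filters simultaneously carry information about the target cut only a short distance.

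## 1 Introduction

**Cut improvement.** A cut-improvement algorithm receives a graph $G$ and a cut $T$. Its output is compared with every cut $C$, and the guarantee depends on the conductance $\phi(C)$ and on a correlation $K(C,T)\in[0,1]$. The flow-based algorithm of Andersen and Lang [AL08] achieves conductance at most $\phi(C)/K(C,T)$. The spectral algorithm SpImprove of Mahoney, Orecchia and Vishnoi [MOV09] achieves $O(\sqrt{\phi(C)/K(C,T)})$ when it is run as an electrical flow computation.

The authors of [MOV09] suggest using SpImprove as a black box inside other partitioning algorithms. One might hope that a better diffusion, a better rounding, or a few adaptive calls would remove the square root.

**Previous work.** There are lower bounds for several particular spectral procedures. Guattery and Miller [GM98] treat cuts obtained from the first eigenvectors, and Gunluk and Oliveira [GO26] treat sweeps of all eigenvectors. Zhu, Lattanzi and Mirrokni [ZLM13] give a hard instance for sweeping a PageRank vector. These results do not cover algorithms that feed the outcome of one spectral computation into the next. On the positive side, Lee, Rao and Srivastava [LRS13] approximate maximum flows and minimum cuts by an accelerated sequence of electrical flows.

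**This paper.** We give matching upper and lower bounds for adaptive spectral algorithms, for every conductance, correlation and number of rounds. Our model is a seeded form of an iterated spectral invariant, which has been studied for its ability to distinguish graphs [Für10, AFKV24, ZZM24].

**Scope.** The lower bound counts rounds, not running time. The model does not let an algorithm break ties by vertex names or by random choices at individual vertices. It also does not supply the spectrum of a reweighted graph. Fast flow algorithms such as [CKMST11, She13] lie outside it.

### 1.1 Our Results

**Preliminaries.** Graphs are connected and undirected, with weights $w_{uv}\ge0$. Loops are allowed and count once in the degree $d_v=\sum_u w_{uv}$. A cut is a nonempty proper subset $S\subset V$, and
$$\phi(S)=\frac{w(S,\bar S)}{\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}},\qquad \operatorname{vol}(S)=\sum_{v\in S}d_v .$$
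Let $D$ be the degree matrix, $L$ the Laplacian, and $\Delta=D^{-1}L$. Write $\langle x,y\rangle=x^\top Dy$ and $\|x\|^2=\langle x,x\rangle$. A *threshold cut* of $x$ is a cut of the form $\{v:x_v>\theta\}$. All asymptotic notation hides absolute constants.

**Correlation between cuts.** Define
$$J_S=\sqrt{\frac{\operatorname{vol}(V)}{\operatorname{vol}(S)\operatorname{vol}(\bar S)}},\qquad s_S=J_S\left(1_S-\frac{\operatorname{vol}(S)}{\operatorname{vol}(V)}1\right).$$
Then $s_S$ is a unit vector orthogonal to $1$. The correlation of [MOV09] is $K(C,T)=\langle s_C,s_T\rangle^2$.

**Spectral rounds.** The *profile* of a pair of vertices is the sequence $\Pi(v,u)=((\Delta^j)_{vu})_{j\ge0}$. It determines $f(\Delta)_{vu}$ for every function $f$, since $f(\Delta)$ is a polynomial in $\Delta$. Define labels by
$$\chi_0(v)=\big(1_T(v),\,d_v,\,\Pi(v,v)\big),\qquad \chi_{k+1}(v)=\Big(\chi_k(v),\ \{\!\{(\chi_k(u),\Pi(v,u)):u\in V\}\!\}\Big),$$
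where double braces denote a multiset. A cut is *$r$-visible* if membership in it is a function of $\chi_r$. Let $\phi_r(G,T)$ be the least conductance of an $r$-visible cut.

An *$r$-round spectral algorithm* is any procedure whose output is $r$-visible. In one round it can apply any number of filters $f(\Delta)$ to any functions of the current labels. This includes electrical flows, PageRank, heat kernels and eigenspace projections. It can also use all effective resistances, diffusion distances and hop distances. The filters and the final rounding may be chosen with full knowledge of the graph and the target cut.

**Main Theorem.** Put
$$\Psi_r(\gamma,\varepsilon)=\frac{\gamma}{\varepsilon}+\frac1r\sqrt{\frac{\gamma(1-\varepsilon)}{\varepsilon}} .$$
Call $(G,T)$ a *$(\gamma,\varepsilon)$-instance* if some cut $C$ has $\phi(C)\le\gamma$ and $K(C,T)\ge\varepsilon$.

**Theorem 1.1.** *For all $\gamma,\varepsilon\in(0,1]$ and all integers $r\ge1$, the supremum of $\phi_r(G,T)$ over $(\gamma,\varepsilon)$-instances is*
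$$\Theta\big(\min\{1,\Psi_r(\gamma,\varepsilon)\}\big).$$
*The lower bound also holds for simple, unweighted, regular graphs, with no restriction on their size or degree.*

For $\gamma\le\varepsilon\le1/2$, the electrical flow of [MOV09] is therefore optimal among one-round algorithms, up to a constant. In the same range, $\Theta(\sqrt{\varepsilon/\gamma})$ rounds are necessary and sufficient to reach $O(\gamma/\varepsilon)$. For $\varepsilon\ge1/2$, one round achieves $O(\gamma+\sqrt{\gamma(1-\varepsilon)})$, which improves on [MOV09] as $\varepsilon\to1$.

**Fiedler vectors.** SpImprove has a parameter $\beta$, and for $\beta<1$ it can find a global eigenvector that is orthogonal to its seed. To cover this case, let $\lambda_2$ be the least positive eigenvalue of $\Delta$. Define $\phi_r^+(G,T)$ as before, but include in $\chi_0(v)$ the values at $v$ of a basis of the $\lambda_2$-eigenspace.

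**Theorem 1.2.** *For the same parameters, the supremum of $\phi_r^+(G,T)$ over $(\gamma,\varepsilon)$-instances is $\Theta(\min\{\sqrt\gamma,\Psi_r(\gamma,\varepsilon)\})$. The lower bound again holds for simple, unweighted, regular graphs.*

### 1.2 Overview and Techniques

Throughout, $t=(1-\varepsilon)/\varepsilon$, so that $\Psi_r=\gamma(1+t)+\sqrt{\gamma t}/r$.

**The hard instance.** Our graph is a *ladder*: two long paths, with light edges added within and between them. The target cut separates the paths, and the seed is an endpoint of one of them. To find the target, an algorithm must distinguish the two far endpoints.

The difference between the paths evolves according to a signed Laplacian. We choose the light edges so that this operator has a basis of eigenvectors supported on intervals of length $O(\ell)$. The key point is that this costs only $O(\ell^{-2})$ weight per vertex on average. Each round then advances $O(\ell)$ positions, whatever filters it uses.

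**Lemma 1.3.** *Let $\gamma,t$ be positive rationals with $\gamma\le\min\{t,1/t\}$. For every $r\ge1$, there is a weighted $(\gamma,\varepsilon)$-instance on $O(r/\sqrt\gamma)$ vertices with $\phi_r(G,T)=\Omega(\sqrt{\gamma t}/r)$.*

Several ingredients have earlier sources. Weakly joined paths or cycles are the classical hard instances [GM98, GO26], and chains that reveal one link per step are standard in convex optimization [Nes04]. Compactly supported eigenvectors produced by cancellation occur in Aharonov–Bohm cages [VMD98]. Our change of basis is a form of double commutation for Jacobi matrices [GT96]. We turn the resulting matrix into a graph by Gremban's double cover [Gre96].

The other term of $\Psi_r$ comes from a simple symmetry.

**Lemma 1.4.** *For rational $\gamma\in(0,1/8]$ and $\varepsilon\in(0,1]$, there is a weighted $(\gamma,\varepsilon)$-instance with $\phi_r(G,T)=\Omega(\min\{1,\gamma/\varepsilon\})$ for all $r$.*

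**The algorithm.** The upper bound adapts the idea of [LRS13]: run an accelerated gradient method whose steps are Laplacian solves. We apply the iteration of [BT09] to a smoothed cut objective [Nes05] with a penalty for distance from $s_T$. The dependence on $\varepsilon$ comes from the choice of penalty and from the rounding.

> **Input:** $G$, $T$, an integer $k\ge1$, and parameters $\alpha,\eta>0$.
>
> 1. Set $x_0=z_0=0$ and $\omega_0=1$.
> 2. For $i=0,\dots,k-1$, compute
>    - $y_i=(1-\omega_i^{-1})x_i+\omega_i^{-1}z_i$;
>    - $g_i(v)=d_v^{-1}\sum_u w_{uv}\operatorname{sign}(y_i(v)-y_i(u))\max\{|y_i(v)-y_i(u)|-\eta,\,0\}$;
>    - $x_{i+1}=(\Delta+\alpha\eta I)^{-1}(g_i+\alpha\eta s_T)$;
>    - $z_{i+1}=z_i+\omega_i(x_{i+1}-y_i)$ and $\omega_{i+1}=\frac12\big(1+\sqrt{1+4\omega_i^2}\big)$.
> 3. **Output** the cut of least conductance among $T$ and the threshold cuts of $x_k$.
>
> Figure 1: Cut improvement by $k$ PageRank solves.

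**Lemma 1.5.** *The output of Figure 1 is $(2k-1)$-visible. On every $(\gamma,\varepsilon)$-instance, there are integer powers of two $\alpha,\eta$ for which it has conductance $O(\Psi_k(\gamma,\varepsilon))$.*

**Proof of Main Theorem.** The upper bound follows from Lemma 1.5 with $k=\lceil r/2\rceil$, and from $\phi(T)\le1$.

For the lower bound, replace $\gamma$ by a rational in $[\gamma/16,\gamma/8]$ and $t$ by a rational in $[t/2,t]$. This shrinks the class of instances and changes $\Psi_r$ by at most a constant factor. If $\gamma\le\min\{t,1/t\}$, take the harder of the instances in Lemmas 1.3 and 1.4. Otherwise $\sqrt{\gamma t}\le\gamma$ or $\gamma/\varepsilon>1$, and Lemma 1.4 suffices. Section 5.2 makes these instances simple, unweighted and regular. ∎

**Rest of the paper.** Section 2 applies the theorems to earlier algorithms. Section 3 collects basic facts, and Section 4 proves the three lemmas. Section 5 treats Fiedler vectors and unweighted graphs.

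## 2 Comparison with Previous Algorithms

### 2.1 Repeated calls to SpImprove

Given a seed $S$ and $\beta\in[0,1]$, SpImprove sweeps a minimizer of
$$\frac{x^\top Lx}{(1-\beta)\|x\|^2+\beta\langle x,s_S\rangle^2}\qquad\text{subject to }\langle x,1\rangle=0 .$$

**Corollary 2.1.** *For every $\gamma\in(0,1]$ and $r\ge1$, there is a $(\gamma,1/2)$-instance with the following property. Make $r$ successive calls to SpImprove, using exact minimizers and arbitrary values of $\beta$. Let each seed, and the final cut, be any Boolean combination of $T$ and threshold cuts of earlier minimizers. Then the final cut has conductance $\Omega(\sqrt\gamma/r)$.*

*Proof.* If the minimum is $\lambda$, every minimizer satisfies
$$(\Delta-\lambda(1-\beta)I)x=\lambda\beta\langle x,s_S\rangle s_S .$$
Testing a $\lambda_2$-eigenvector shows that $\lambda(1-\beta)\le\lambda_2$. Hence $x$ is a vector $f(\Delta)s_S$ plus a vector in the $\lambda_2$-eigenspace. Each call therefore takes one round in the model of Theorem 1.2, which gives the bound. ∎

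### 2.2 Flow-based improvement

Represent $C$ and $T$ by their sides of smaller volume, and put
$$F(C,T)=\frac{\operatorname{vol}(V)\operatorname{vol}(C\cap T)-\operatorname{vol}(C)\operatorname{vol}(T)}{\operatorname{vol}(C)\operatorname{vol}(\bar T)}\in[-1,1].$$
The algorithm of [AL08] returns a cut of conductance at most $\phi(C)/|F(C,T)|$. (If $F<0$, evaluate their quotient at $\bar C$.) Since $K(C,T)=F(C,T)F(T,C)$, this is at most $\phi(C)/K(C,T)$. On the instance of Corollary 2.1, one call to their algorithm gives conductance at most $2\gamma$.

## 3 Preliminaries

### 3.1 Definitions

Write $\mathcal E(x)=x^\top Lx$ and $\mu_S=\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}$. A symmetric matrix $H$ is *diagonally dominant* if $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i$. Given an involution $\sigma$ of the coordinates, a vector is *even* if $x\circ\sigma=x$ and *odd* if $x\circ\sigma=-x$.

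The Huber function with parameter $\eta>0$ is
$$h_\eta(y)=\max_{|z|\le1}\left(zy-\frac{\eta z^2}{2}\right)=\begin{cases}y^2/(2\eta),&|y|\le\eta,\\ |y|-\eta/2,&|y|>\eta.\end{cases}$$
It is convex and its derivative is $(1/\eta)$-Lipschitz. Set $\mathcal H(x)=\sum_{uv\in E}w_{uv}h_\eta(x_u-x_v)$.

### 3.2 Basic Facts

**Fact 3.1.** *We have $1\le J_S^2\mu_S\le2$ and $\sqrt{K(C,T)}\le2\min\{J_C/J_T,J_T/J_C\}$. If $T\subseteq C$, then*
$$K(C,T)=\frac{\operatorname{vol}(T)\operatorname{vol}(\bar C)}{\operatorname{vol}(\bar T)\operatorname{vol}(C)} .$$

*Proof.* The first claim is immediate. Next, $\langle s_T,s_C\rangle=J_T\langle1_T,s_C\rangle=-J_T\langle1_{\bar T},s_C\rangle$. This has absolute value at most $J_T\mu_TJ_C\le2J_C/J_T$, and we may exchange $C$ and $T$. If $T\subseteq C$, it equals $J_TJ_C\operatorname{vol}(T)\operatorname{vol}(\bar C)/\operatorname{vol}(V)$. ∎

**Fact 3.2.** *Let $\sigma$ be an involutive automorphism of $G$, let $p:V\to\mathbb Z$ satisfy $p\circ\sigma=p$, and let $b\ge0$. Suppose that*

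*(a) $\Pi(v,u)=\Pi(\sigma v,u)$ whenever $|p(u)-p(v)|>b$, and*

*(b) $\chi_0(v)=\chi_0(\sigma v)$ whenever $p(v)>0$.*

*Then $\chi_k(v)=\chi_k(\sigma v)$ whenever $p(v)>kb$.*

*Proof.* Use induction on $k$, and let $p(v)>(k+1)b$. Define a permutation $\pi$ of $V$ by $\pi(u)=\sigma u$ if $|p(u)-p(v)|\le b$, and $\pi(u)=u$ otherwise. In the first case $p(u)>kb$, so $\chi_k(\pi u)=\chi_k(u)$ for all $u$. Also $\Pi(\sigma v,\pi u)=\Pi(v,u)$, by symmetry in the first case and by (a) in the second. Thus $v$ and $\sigma v$ have the same old label and receive the same multiset. ∎

## 4 Proofs

### 4.1 Decoupling a Path

Let $L_0$ be the Laplacian of the unit-weight path on $\{0,\dots,2\ell\}$. Obtain $A$ from $L_0$ by setting row and column $\ell$ to zero. Then $A$ does not couple the two halves of the path. We show that, after a change of basis and a rescaling of the middle coordinate, it is nevertheless very close to $L_0$. Let $\delta_i$ denote the standard basis vectors.

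**Lemma 4.1.** *There is an absolute integer $\kappa\ge1$ such that the following holds for all $\ell\ge3$. There are a rational orthogonal matrix $Q$ fixing $\delta_0$ and $\delta_{2\ell}$, and a rational $\rho>0$ with $2\ell<\rho^2<4\ell$, for which*
$$RQAQ^\top R-L_0,\qquad R=I+(\rho-1)\delta_\ell\delta_\ell^\top,$$
*has absolute row sums at most $\kappa/\ell$ in rows $0,\ell,2\ell$, and at most $\kappa/\ell^2$ in every other row.*

*Proof.* It suffices to find real $Q$ and $\rho$. Rational orthogonal matrices are dense in the orthogonal group, by the Cayley transform. We can therefore perturb $\rho$ and the interior block of $Q$ afterwards, and enlarge $\kappa$.

Both $A$ and $L_0$ commute with the reflection $j\mapsto2\ell-j$, and they agree on odd vectors. Let $Q$ be the identity on odd vectors. On even vectors, use the orthonormal basis
$$e_j=(\delta_j+\delta_{2\ell-j})/\sqrt2\quad(0\le j<\ell),\qquad e_\ell=\delta_\ell .$$
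In this basis, $A$ is tridiagonal on the indices $0,\dots,\ell-1$, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Its last row and column vanish. The matrix $L_0$ has in addition the entries $-\sqrt2$ at $(\ell-1,\ell)$ and $(\ell,\ell-1)$, and $2$ at $(\ell,\ell)$.

*The change of basis.* For $0\le j<\ell$, put
$$q_j=\ell^{3/2}e_\ell+\sum_{i=1}^j i\,e_i,\qquad \theta_j=q_j^\top q_j=\ell^3+\sum_{i=1}^ji^2\in[\ell^3,\tfrac43\ell^3].$$
Define
$$b_0=e_0,\qquad b_j=\frac{\theta_{j-1}e_j-jq_{j-1}}{\sqrt{\theta_{j-1}\theta_j}}\quad(1\le j<\ell),\qquad b_\ell=-\frac{q_{\ell-1}}{\sqrt{\theta_{\ell-1}}}.$$
These are unit vectors. For $1\le j<\ell$, the vector $b_j$ is orthogonal to $e_0$, to $q_k$ for $k\ge j$, and to $e_k$ for $j<k<\ell$. So $b_0,\dots,b_\ell$ are orthonormal. Take them as the rows of $Q$ on the even space. Then $B=QAQ^\top$ has entries $B_{jk}=b_j^\top Ab_k$ there.

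Direct calculation gives
$$Aq_j=-e_0+(j+1)e_j-je_{j+1}\quad(0\le j\le\ell-2),\qquad Aq_{\ell-1}=-e_0+\ell e_{\ell-1}.\tag{1}$$

*Interior entries.* Let $1\le j<k<\ell$. Both $Ae_k$ and $Aq_{k-1}$ are supported on $\{0\}\cup\{k-1,\dots,\ell-1\}$. Hence $B_{jk}=0$ unless $k=j+1$. In that case, using $e_j^\top b_j=\sqrt{\theta_{j-1}/\theta_j}$,
$$B_{j,j+1}=-\frac{\theta_j+(j+1)^2}{\sqrt{\theta_j\theta_{j+1}}}\sqrt{\frac{\theta_{j-1}}{\theta_j}}=-\frac{\sqrt{\theta_{j-1}\theta_{j+1}}}{\theta_j}=-1+O(\ell^{-2}).$$
The estimate holds because $\theta_{j-1}\theta_{j+1}=\theta_j^2+(2j+1)\theta_j-j^2(j+1)^2$.

For $1\le j<\ell$, equation (1) gives $e_j^\top Aq_{j-1}=-(j-1)$ and $q_{j-1}^\top Aq_{j-1}=j(j-1)$. Therefore
$$B_{jj}=\frac{2\theta_{j-1}^2+2j(j-1)\theta_{j-1}+j^3(j-1)}{\theta_{j-1}\theta_j}=2+\frac{j^3(j-1)-2j\theta_{j-1}}{\theta_{j-1}\theta_j}=2+O(\ell^{-2}).$$

*Row $0$.* Since $Ae_0=e_0-e_1$, we have $B_{00}=1$ and
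$$B_{01}=-\sqrt{\theta_0/\theta_1}=-1+O(\ell^{-3}),\qquad B_{0k}=\frac{k}{\sqrt{\theta_{k-1}\theta_k}}\le\ell^{-2}\ \ (2\le k<\ell),\qquad B_{0\ell}=\theta_{\ell-1}^{-1/2}.$$

*Row $\ell$.* By (1), $B_{j\ell}=0$ for $1\le j\le\ell-2$, and
$$B_{\ell-1,\ell}=-\frac{\ell\sqrt{\theta_{\ell-2}}}{\theta_{\ell-1}},\qquad B_{\ell\ell}=\frac{\ell(\ell-1)}{\theta_{\ell-1}} .$$
Choose $\rho=\sqrt2\,\theta_{\ell-1}/(\ell\sqrt{\theta_{\ell-2}})$. Then $2\ell<\rho^2\le32\ell/9$, and
$$\rho B_{\ell-1,\ell}=-\sqrt2,\qquad \rho^2B_{\ell\ell}=2\,\frac{\ell-1}{\ell}\,\frac{\theta_{\ell-1}}{\theta_{\ell-2}}=2+O(\ell^{-1}),\qquad \rho B_{0\ell}=O(\ell^{-1}).$$

Thus, on the even space, $RBR-L_0$ has absolute row sums $O(\ell^{-1})$ in rows $0$ and $\ell$, and $O(\ell^{-2})$ elsewhere. It vanishes on the odd space. Returning to the standard basis increases these sums by a factor of at most $\sqrt2$. ∎

### 4.2 The Ladder

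We prove Lemma 1.3. Set
$$\tau=\min\{t,1/t\},\qquad \ell=\big\lceil10\kappa\sqrt{\tau/\gamma}\big\rceil,\qquad N=4r,\qquad n=2N\ell .$$
Since $\gamma\le\tau$, we have $10\kappa\le\ell\le11\kappa\sqrt{\tau/\gamma}$.

**The matrix.** Split the path on $\{0,\dots,n\}$ into $N$ cells of length $2\ell$. Call the multiples of $2\ell$ *joints* and the odd multiples of $\ell$ *beads*. We reuse the names from Section 4.1 for the whole path:

- $L_0$ is its Laplacian, and $A$ is $L_0$ with all bead rows and columns set to zero.
- $Q$ acts in each cell as in Lemma 4.1, and so fixes the joints.
- $R$ is diagonal, with entry $\rho$ at beads and $1$ elsewhere.

Let $P$ be the diagonal indicator matrix of the joints. Define
$$A'=A+\frac{\kappa}{\ell^2}I+\frac{2\kappa}{\ell}P,\qquad H=RQA'Q^\top R .$$
Then $H=L_0+Z$, where $Z$ is the sum of the $N$ error matrices from Lemma 4.1 and the diagonal matrix $\kappa\ell^{-2}R^2+2\kappa\ell^{-1}P$. In each row, this diagonal term is at least the absolute row sum of the errors. So $Z$ and $H$ are diagonally dominant.

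The absolute row sums of $Z$ are at most $5\kappa/\ell\le1/2$ at joints and beads, and at most $2\kappa/\ell^2$ elsewhere. Consequently,
$$H_{i,i+1}\le-\tfrac12,\qquad H_{ii}\le3,\qquad 1^\top H1=1^\top Z1\le20\kappa N/\ell .\tag{2}$$

**The graph.** The vertices are $i^+$ and $i^-$ for $0\le i\le n$. The edges are as follows.

- If $i<j$ and $H_{ij}<0$, add $i^+j^+$ and $i^-j^-$, each of weight $|H_{ij}|$.
- If $i<j$ and $H_{ij}>0$, add $i^+j^-$ and $i^-j^+$, each of weight $H_{ij}$.
- Join $i^+$ to $i^-$ with weight $\frac12\big(H_{ii}-\sum_{j\ne i}|H_{ij}|\big)$.

For $0<i<n$, put $m_i=R_{ii}^2$. Their sum $W$ satisfies $2N\ell\le W\le6N\ell$. Put
$$m_0=4W\max\{1,1/t\},\qquad m_n=W\max\{1,t\}.$$
Add loops so that $i^\pm$ has degree $6m_i$. By (2), each loop carries at least half the degree of its vertex. All weights are rational.

Let $\sigma$ exchange $i^+$ and $i^-$, and let $p(i^\pm)=i$. For an odd vector $x(i^\pm)=\pm y_i$, the construction gives $(Lx)(i^+)=(Hy)_i$.

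**The target and the seed.** Let $C=\{0^+,\dots,n^+\}$ and $T=\{0^+\}$. The set $C$ has half the total volume, and $\operatorname{vol}(C)\ge6W/\tau$. Also $w(C,\bar C)=\frac12 1^\top H1$. By (2),
$$\phi(C)\le\frac{10\kappa N/\ell}{12N\ell/\tau}\le\frac{\kappa\tau}{\ell^2}\le\gamma .$$
By Fact 3.1,
$$\frac{1}{K(C,T)}-1=\frac{2(W+m_n)}{m_0}\le\frac{4m_n}{m_0}=t .$$
So $(G,T)$ is a $(\gamma,\varepsilon)$-instance.

**Every filter has short range on odd vectors.** Let $\Lambda=6\operatorname{diag}(m_0,1,\dots,1,m_n)$. It commutes with $Q$ and $R$. On odd vectors, $\Delta^k$ acts as
$$\big((R^2\Lambda)^{-1}H\big)^k=R^{-1}Q\,(\Lambda^{-1}A')^k\,Q^\top R .\tag{3}$$
The matrix $\Lambda^{-1}A'$ is block diagonal, and its blocks are the single beads and the maximal bead-free intervals. These blocks have diameter less than $2\ell$, as do the blocks of $Q$. So the $(i,j)$ entry of (3) vanishes whenever $|i-j|>6\ell$, for every $k\ge0$.

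That entry equals $(\Delta^k)_{i^+j^+}-(\Delta^k)_{i^+j^-}$. Since $\sigma$ is an automorphism, condition (a) of Fact 3.2 holds with $b=6\ell$. Condition (b) holds because $T$ lies at position $0$. As $n=8r\ell>6r\ell$, we conclude that
$$\chi_r(n^+)=\chi_r(n^-).$$

**Visible cuts.** Let $S$ be any cut that keeps $n^+$ and $n^-$ together. It cuts an edge of one of the two paths $0^\pm,1^\pm,\dots,n^\pm$, so its weight is at least $1/2$. The side that does not contain $n^\pm$ has volume at most $12(m_0+W)\le360N\ell\max\{1,1/t\}$. Hence
$$\phi(S)\ge\frac{\min\{1,t\}}{2880\,r\ell}=\Omega\left(\frac{\min\{1,t\}}{r}\sqrt{\frac\gamma\tau}\right)=\Omega\left(\frac{\sqrt{\gamma t}}{r}\right).$$
This proves Lemma 1.3. ∎

### 4.3 The Symmetric Instance

We prove Lemma 1.4. In both graphs below, loops make up the stated degrees.

If $\varepsilon>1/4$, take two vertices of degree $1$ joined by weight $\gamma$, and let $T=C$ be one of them. The only partition has conductance $\gamma\ge\gamma/(4\varepsilon)$.

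If $\varepsilon\le1/4$, take a vertex $a$ of degree $4\varepsilon$ and two vertices $b^+,b^-$ of degree $1$. Join $a$ to each of them with weight $\min\{\gamma,\varepsilon\}$. Each loop again carries at least half the degree. Let $T=\{a\}$ and $C=\{a,b^+\}$. Then $\phi(C)\le\gamma$, and Fact 3.1 gives
$$K(C,T)=\frac{\operatorname{vol}(T)}{2(1+\operatorname{vol}(T))}\ge\varepsilon .$$
The automorphism $\sigma$ exchanging $b^+$ and $b^-$ preserves $\chi_0$, and hence all labels. The only partition keeping $b^\pm$ together has conductance $\frac12\min\{1,\gamma/\varepsilon\}$. ∎

### 4.4 The Upper Bound

We prove Lemma 1.5. Write $s=s_T$.

Since $g_0=0$, the vector $x_1$ is a function of $\chi_1$. In each later iteration, computing $g_i$ takes one round, because $w_{uv}/d_v=(I-\Delta)_{vu}$. Computing $x_{i+1}$ takes one more. So the output is $(2k-1)$-visible.

Let $\mathcal F(x)=\mathcal H(x)+\frac\alpha2\|x-s\|^2$. The next estimate is the standard analysis of acceleration [BT09]. We include its proof because we need an arbitrary comparison vector.

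**Lemma 4.2.** *For every $x^*$, we have $\mathcal F(x_k)\le\mathcal F(x^*)+2\mathcal E(x^*)/(\eta k^2)$.*

*Proof.* The equation defining $x_{i+1}$ says that it minimizes
$$M(x)=\mathcal H(y_i)+\nabla\mathcal H(y_i)^\top(x-y_i)+\frac{\mathcal E(x-y_i)}{2\eta}+\frac\alpha2\|x-s\|^2 .$$
Smoothness and convexity of $h_\eta$ give $\mathcal F(x)\le M(x)\le\mathcal F(x)+\mathcal E(x-y_i)/(2\eta)$. Since $M$ is quadratic, $M(u)\ge M(x_{i+1})+\mathcal E(u-x_{i+1})/(2\eta)$ for all $u$. Thus
$$\mathcal F(x_{i+1})\le\mathcal F(u)+\frac{\mathcal E(u-y_i)-\mathcal E(u-x_{i+1})}{2\eta}.$$
Take $u=(1-\omega_i^{-1})x_i+\omega_i^{-1}x^*$, and write $f_i=\mathcal F(x_i)-\mathcal F(x^*)$. By convexity,
$$\omega_i^2f_{i+1}+\frac{\mathcal E(x^*-z_{i+1})}{2\eta}\le(\omega_i^2-\omega_i)f_i+\frac{\mathcal E(x^*-z_i)}{2\eta}.$$
Here $\omega_i^2-\omega_i$ equals $0$ for $i=0$ and $\omega_{i-1}^2$ otherwise. The inequalities telescope, and $\omega_{k-1}\ge k/2$. ∎

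**Lemma 4.3.** *If $a=\langle x,s\rangle>0$, then some threshold cut of $x$ has conductance at most*
$$\frac{4J_T\mathcal H(x)+\sqrt{8\eta\mathcal H(x)}}{a}.$$

*Proof.* Shift $x$ so that $0$ is a median with respect to volume. This changes neither $a$ nor $\mathcal H(x)$. Put $\xi=aJ_T$, $\psi(y)=\operatorname{sign}(y)h_\xi(y)$ and $Y=\sum_vd_vh_\xi(x_v)$. Taking $z=s_v/J_T$ in the definition of $h_\xi$ gives
$$Y\ge\frac{a}{J_T}-\frac{\xi}{2J_T^2}=\frac{a}{2J_T}.$$
Let $\phi^*$ be the least conductance of a threshold cut. Integrating over the thresholds of $\psi(x)$ gives
$$\phi^*Y\le\sum_{uv\in E}w_{uv}|\psi(x_u)-\psi(x_v)| .$$
Since $\psi$ is $1$-Lipschitz, edges with $|x_u-x_v|>\eta$ contribute at most $2\mathcal H(x)$. For the other edges, use
$$|\psi(x_u)-\psi(x_v)|\le|x_u-x_v|\max\{\psi'(x_u),\psi'(x_v)\},\qquad \psi'(y)^2\le2h_\xi(y)/\xi .$$
By Cauchy–Schwarz, they contribute at most $\sqrt{2\eta\mathcal H(x)\cdot2Y/\xi}$. Divide by $Y$ and apply the lower bound on $Y$. ∎

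**Choosing the parameters.** Fix a target $C$, and write $K=K(C,T)$, $\delta=1-K$ and $c=w(C,\bar C)$. If $K=1$, then $T\in\{C,\bar C\}$ and we are done. Otherwise let $x^*=\langle s,s_C\rangle s_C$. Its two values differ by $\nu=\sqrt KJ_C$, so
$$\|x^*-s\|^2=\delta,\qquad \mathcal H(x^*)\le\nu c,\qquad \mathcal E(x^*)=\nu^2c .$$
Fact 3.1 gives
$$\nu^2c\le2K\phi(C),\qquad J_T\nu c\le4\phi(C),\qquad \nu\le2J_T .\tag{4}$$
Choose powers of two with
$$\frac{\nu}{k^2}\le\eta\le\frac{2\nu}{k^2},\qquad \frac{12\nu c}{K\delta}\le\alpha\le\frac{24\nu c}{K\delta}.$$
For $x=x_k$, Lemma 4.2 yields
$$\mathcal H(x)+\frac\alpha2\|x-s\|^2\le3\nu c+\frac{\alpha\delta}{2}\le\frac{\alpha K\delta}{4}+\frac{\alpha\delta}{2}.\tag{5}$$

**Rounding when $\delta\ge1/36$.** Put $a=\langle x,s\rangle$. Since $\|x-s\|^2\ge1-2a$, inequality (5) gives $\mathcal H(x)\le\alpha(a-K/4)$. So $a\ge K/4$ and $\mathcal H(x)\le\alpha a$. In this case $\alpha=O(\nu c/K)$. By Lemma 4.3 and (4), the output has conductance at most
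$$4J_T\alpha+\sqrt{\frac{32\eta\alpha}{K}}=O\left(\frac{\phi(C)}K+\frac1k\sqrt{\frac{\phi(C)}{K}}\right).$$

**Rounding when $\delta<1/36$.** Now (5) gives $\mathcal H(x)=O(\nu c)$ and $\|x-s\|^2\le2\delta$. The set $X=\{v:|x_v-s_v|\ge J_T/3\}$ therefore satisfies
$$\operatorname{vol}(X)\le18\delta/J_T^2\le\mu_T/2 .$$
Pick a threshold uniformly from the middle third of the interval between the two values of $s$. The resulting cut agrees with $T$ outside $X$. So both of its sides have volume at least $\mu_T/2\ge1/(2J_T^2)$.

An edge is cut with probability at most $3|x_u-x_v|/J_T$. It can be cut only if it meets $X$ or has $|x_u-x_v|\ge J_T/3\ge\eta/12$. The sum of $w_{uv}|x_u-x_v|$ over edges with $|x_u-x_v|\ge\eta/12$ is at most $24\mathcal H(x)$. Over the other edges meeting $X$, it is at most $\sqrt{2\eta\mathcal H(x)\operatorname{vol}(X)}$, by Cauchy–Schwarz. Hence some threshold cut has conductance at most
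$$144J_T\mathcal H(x)+36\sqrt{\eta\delta\mathcal H(x)}=O\left(\phi(C)+\frac{\sqrt{\phi(C)\delta}}{k}\right),$$
where we used (4).

In both cases the bound is $O(\Psi_k(\phi(C),K))$, and $\Psi_k(\phi(C),K)\le\Psi_k(\gamma,\varepsilon)$. This proves Lemma 1.5. ∎

In an unweighted graph with $m$ edges, the required values of $\alpha$ and $k^2\eta$ lie between $m^{-O(1)}$ and $m^{O(1)}$. An algorithm that does not know $C$ can try all $O(\log^2m)$ pairs in parallel.

## 5 Fiedler Vectors and Unweighted Graphs

### 5.1 Fiedler vectors

We prove Theorem 1.2 for weighted graphs. Cheeger's inequality states that every $\lambda_2$-eigenvector has a threshold cut of conductance at most $\sqrt{2\lambda_2}$, and that $\lambda_2\le2\phi(C)$ for every cut $C$ [Chu97]. Together with Lemma 1.5, this gives the upper bound.

For the lower bound, make the same replacement of $\gamma$ and $t$ as in the proof of Theorem 1.1. Then $\gamma\le1/8$, and it suffices to construct $(2\gamma,\varepsilon)$-instances. The two-vertex graph needs no change. We modify the ladder and the three-vertex graph so that their $\lambda_2$-eigenvectors are even.

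**The modification.** Let $d$ be the degree of the seed vertex. Put $k=\lceil2/\sqrt\gamma\rceil$ and $w=d/(4k)$.

1. Attach to the seed a *tail*: a path of $k$ new vertices, with edge weights $w$ and degrees $4w$. Add the tail to $T$ and $C$.
2. In the ladder, attach a mirror-image tail to $0^-$, and set $p=0$ on both tails. In the three-vertex graph, let $\sigma$ fix the tail.
3. Add weight $\gamma d_v$ between each pair of distinct vertices $v,\sigma v$.

Adjust the loops so that old degrees are unchanged and new degrees are as stated. All loop weights stay nonnegative. We have $\phi(C)\le2\gamma$, and by Fact 3.1 the correlation has not decreased.

**The eigenspace is even.** Step 3 adds $2\gamma I$ to the action of $\Delta$ on odd vectors. So every odd eigenvector has eigenvalue at least $2\gamma$.

Consider the vector equal to $j$ at the $j$th vertex of each tail and to $0$ elsewhere. Its Rayleigh quotient is at most $3/(4k^2)$. Its support has at most half the volume, so subtracting its mean at most doubles the quotient. Thus $\lambda_2\le3/(2k^2)<2\gamma$. Every $\lambda_2$-eigenvector is therefore even, and the additional labels are $\sigma$-invariant.

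**Visible cuts.** In the ladder, extend $Q$ and $R$ by the identity on the tail. Factorization (3) keeps its form: the middle matrix gains $2\gamma I$, and the tail joins its first block. Fact 3.2 still shows that visible cuts keep $n^\pm$ together. In the three-vertex graph, they keep $b^\pm$ together by symmetry.

If such a cut separates two original vertices, the estimates of Sections 4.2 and 4.3 apply with the volume bound doubled. Otherwise one side lies within the tails, and the conductance is at least $w/(8wk)=\Omega(\sqrt\gamma)$. The case analysis in the proof of Theorem 1.1 now gives the lower bound $\Omega(\min\{\sqrt\gamma,\Psi_r\})$. ∎

### 5.2 Unweighted graphs

Let $G$ be any of our instances. Its weights are rational. Let $E$ be its set of edges of positive weight, including loops. We replace each vertex by a set of vertices, using a separate coordinate for each edge so that condition (a) of Fact 3.2 survives.

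**The construction.** Choose a rational $\zeta>0$ so that $\zeta_e=\zeta w_{uv}/(d_ud_v)\le1/2$ for every $e=uv\in E$. Choose a large integer $q$ for which all $q\zeta_e$ are even integers and all $qd_v$ are integers.

For each $e$, choose a symmetric set $I_e\subseteq\mathbb Z_q\setminus\{0\}$ of size $q\zeta_e$ on which every nontrivial character has average at most $1/2$ in absolute value. A random symmetric set works for large $q$, by Hoeffding's inequality and a union bound. Use the same set for edges with the same $\zeta_e$.

Replace $v$ by a *cloud* $V_v=\{v\}\times\mathbb Z_q^E\times[qd_v]$. For $e=uv$, join $(u,\xi,i)$ to $(v,\xi',j)$ exactly when $\xi_e-\xi'_e\in I_e$. Replace $T$ and $C$ by the corresponding unions of clouds.

The resulting graph $G'$ is simple and regular of degree $\zeta q^{|E|+1}$. A vertex of $V_v$ has a fraction $w_{uv}/d_v$ of its neighbors in $V_u$. So conductances and correlations of unions of clouds are the same as in $G$.

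**The spectrum.** On functions that are constant on clouds, the new Laplacian $\Delta'$ acts as $\Delta$. For $e=uv$, let $X_e$ consist of the functions supported on $V_u\cup V_v$ that, on each of these clouds, have mean zero and depend only on $\xi_e$. The walk matrix $I-\Delta'$ preserves $X_e$, and its eigenvalues there have absolute value at most $1/2$. It annihilates every function orthogonal to the cloud-constant functions and to all $X_e$.

It follows that $G'$ is connected. In the instances used for Theorem 1.2 we have $\lambda_2\le1/4$. Their $\lambda_2$-eigenspaces in $G'$ are therefore the lifts of those in $G$.

**The labels.** Translations of $\mathbb Z_q^E$, together with permutations of the last coordinate in each cloud, are automorphisms that preserve the initial labels. They act transitively on each cloud. Hence every visible cut is a union of clouds.

The involution $\sigma$ lifts to $G'$ by also permuting the coordinates indexed by $E$. In the three-vertex instance it preserves all labels, so the clouds of $b^\pm$ stay together.

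For the ladder, take $y\in V_u$. The vector $1_{\{y\}}-1_{V_u}/|V_u|$ is a sum of vectors in the spaces $X_e$ with $u\in e$, and of a vector supported on $V_u$ that the walk matrix annihilates. Every power of $\Delta'$ keeps it supported on $V_u$ and the neighboring clouds. So if $x\in V_v$, where $v$ is neither equal nor adjacent to $u$, then
$$(\Delta'^k)_{xy}=(\Delta^k)_{vu}/|V_u|\qquad\text{for all }k\ge0.$$
Edges of the ladder join positions at distance at most $6\ell$, by (3) with $k=1$. Both hypotheses of Fact 3.2 thus pass to $G'$, and $r$-visible cuts keep the clouds of $n^\pm$ together.

Our conductance estimates used no other property of visible cuts. This completes the proofs of Theorems 1.1 and 1.2. ∎

## 6 Open Problems and Extensions

The weighted ladder is small, but its unweighted version has exponential size and large degree. We do not know whether Theorem 1.1 holds for unweighted graphs of bounded degree. The construction also relies on exact cancellation, and it would be useful to have a version that tolerates perturbed weights under a stability assumption on the algorithm. Finally, the tradeoff remains open when each round may reweight the edges according to the current labels, as in [CKMST11].
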